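# On the restart length and the convergence rate of the Odir method for indefinite systems with eigenvalues in sectors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chronopoulos and Kincaid proved that the restarted method Odir($m$), which is equivalent to GMRES($m$), converges when a power $A^s$ with $s\le m$ is definite. We sharpen this result. For real normal matrices with condition number at most $\kappa$ and eigenvalues in a fixed finite union of closed sectors of positive angle, the restart length that guarantees convergence is either bounded or of exact order $\kappa^{\pi/\theta}$, where $\theta$ is the widest gap between the sectors. A finite test decides which case occurs. If the first power that is semi-definite on the sectors is a definite power $s$, then for $s\le m\le c_0\kappa^{\pi/\theta}$ the worst relative decrease per cycle is $m^{\gamma}\kappa^{-s}$, up to constants and factors $m^{\pm\varepsilon}$. The exponent $\gamma$ is explicit. For arbitrary real matrices with $A^s$ definite and $m\ge 2s$, we prove a bound which improves when the sectors containing eigenvalues are separated by empty ones. Its exponent cannot be increased in general.

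KEY WORDS: Odir method; restarted GMRES; non-symmetric indefinite linear systems; residual bounds

## 1. INTRODUCTION

Let

$$Ax=f \tag{1}$$

be a linear system with a real non-singular matrix. We call a matrix *definite* if its symmetric part is positive or negative definite. In exact arithmetic, a cycle of Odir($m$) [2] or GMRES($m$) [3] replaces the residual $r_0$ by the shortest vector $r_m=p(A)r_0$ with $\deg p\le m$ and $p(0)=1$. All norms are Euclidean.

Chronopoulos and Kincaid [1, Theorems 2.2 and 3.1, Corollary 3.1] proved convergence when $A^s$ is definite and $s\le m$. With $d=\min_{\|v\|=1}|(A^sv,v)|$, their argument gives

$$\|r_m\|^2\le\left(1-d^2/\|A^s\|^2\right)^{\lfloor m/s\rfloor}\|r_0\|^2. \tag{2}$$

They applied it, with $s=2$ and $s=8$, to normal matrices with eigenvalues in certain cones. The closest other results are of three kinds.

(i) The case $s=1$ is Elman's bound [4]. Definiteness of a polynomial in $A$ is used in References [5, 6], and the effect of the restart length is studied in Reference [7].

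(ii) The improvements of Elman's bound in References [8, 9], applied to $A^s$, give the factor $3\exp(-c\lfloor m/s\rfloor d/\|A^s\|)$. This is less than one only when $m$ is at least of order $\|A^s\|/d$.

(iii) Chen, Epperly, Mahoney, Meyer and Urschel [10] recently treated normal matrices of condition number $\kappa$ with no eigenvalues in a sector of angle $\theta$. They proved that full GMRES needs order $\kappa^{\pi/\theta}$ steps, in the worst case, to halve the residual.

In this article we study cycles shorter than those in (iii), for eigenvalues in a finite union of sectors. We determine the cones for which a bounded restart length suffices for all normal matrices. For every other cone, Odir($m$) can stagnate completely until $m$ reaches the order in (iii).

When $z^s$ is definite on the cone, (2) guarantees for normal matrices a relative decrease of order $m\kappa^{-2s}$ per cycle. For $s\le m\le\kappa^{\pi/\theta}$ we replace this by $m^{\gamma-\varepsilon}\kappa^{-s}$, where $\gamma>1$ depends on the arrangement of the gaps and can be arbitrarily large. Both exponents are optimal if no lower power is semi-definite. Without normality we obtain a bound of the same type in terms of $d/\|A\|^s$. These are improvements in order of magnitude, and we do not compute the constants.

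Section 2 contains three lemmas on polynomials. The restart length is determined in Section 3. Sections 4 and 5 give the residual bounds for normal and for general matrices. Section 6 treats the truncated method of Reference [1], and Section 7 is a summary.

## 2. RESIDUAL POLYNOMIALS

Let $E$ be a non-empty proper subset of the unit circle which is symmetric about the real axis and consists of finitely many disjoint closed arcs of positive length. We identify points of the circle with their arguments $\phi$. The *cone* over $E$ is $K=\{Re^{i\phi}:R\ge0,\ \phi\in E\}$. The components of its complement are the *gaps*. Their angles are $\theta_j$, and $\theta=\max\theta_j$. We put

$$K_\delta=\{z\in K:\delta\le|z|\le1\},$$

and $\delta=1/\kappa$ except in the symbol $K_0$. Positive constants $c,C$ may depend on $K$ and on fixed parameters $s,\varepsilon,\eta$, but never on $m$, $\kappa$ or the order of $A$.

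Let $\psi_m(\kappa)$ be the supremum of $\|r_m\|/\|r_0\|$ over all real $r_0\neq0$ and all real normal matrices with spectrum in $K$ and condition number at most $\kappa$. The first lemma is essentially known [11–13].

**Lemma 2.1.** *We have*

$$\psi_m(\kappa)=\min_{\deg p\le m,\ p(0)=1}\ \max_{K_\delta}|p|,$$

*and the minimum is attained by a real polynomial. For some system in the class, every cycle multiplies the residual norm by exactly $\psi_m(\kappa)$.*

*Proof*

By symmetry, taking real parts of the coefficients does not increase the maximum. The inequality $\le$ follows by scaling $A$ and applying the spectral theorem.

By the minimax theorem, the square of the right side equals $\min_p\int|p|^2d\mu$, over real $p$, for some probability measure $\mu$ on $K_\delta$. By Carathéodory's theorem we may assume that $\mu$ has finitely many atoms $z_j$, with masses $\mu_j$. Let $A$ be the direct sum of the real $2\times2$ matrices of multiplication by $z_j$, and let the blocks of $r_0$ have norms $\sqrt{\mu_j}$. Then $\|p(A)r_0\|^2=\int|p|^2d\mu$, so the first cycle attains the bound. So do the later cycles, because the successive cycle factors of a normal matrix are non-decreasing [13]. ∎

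Call a real polynomial $q$ *admissible* if $\deg q\le m$, $q(0)=0$ and $\operatorname{Re}q>0$ on $K_\delta$. Taking $q=1-p$, or $p=1-\lambda q$ with small $\lambda>0$, we see that $\psi_m(\kappa)<1$ if and only if an admissible polynomial exists.

For $0<\eta<\frac12\min\theta_j$ and $0<h\le1$, define a domain $\Omega(h)$ as follows. Start from the disc $|z|<3$ and remove, from each gap $j$, the points with $|z|\ge h^{\theta_j/\pi}$ whose angular distance from $K$ is at least $\eta$. The next lemma uses the classical method of approximating the Cauchy kernel.

**Lemma 2.2.** *If $1/m\le h\le1$ and $F$ is holomorphic in $\Omega(h)$, there is a polynomial $P$ of degree at most $m$ such that*

$$\max_{K_0}|F-P|\le Cm^2e^{-cmh}\sup_{\Omega(h)}|F|.$$

*Proof*

Let $\Gamma$ bound the domain defined with $2,\eta/2,h/2$ in place of $3,\eta,h$. It has bounded length, and its distance from $K_0$ is at least $cm^{-2}$.

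Let $S_j\supset K_0$ be the closed unit disc minus gap $j$, and let $\varphi_j$ map its exterior conformally onto the exterior of the unit disc, fixing infinity. The power $z^{\pi/\theta_j}$ straightens the corner at zero. Hopf's lemma therefore gives $\log|\varphi_j(a)|\ge c|a|^{\pi/\theta_j}\ge ch$ for $a\in\Gamma$ in gap $j$. On $|a|=2$ the same bound holds for any $j$.

Faber polynomials of a Jordan region whose boundary has total rotation $V$ are bounded on the region by $V/\pi$ [14]. Thus the Faber polynomial $F_m$ of $S_j$ satisfies $|F_m|\le4$ on $S_j$. The maximum principle gives $|F_m-\varphi_j^m|\le5$ outside $S_j$. Put $P_a=F_m/F_m(a)$ if $|\varphi_j(a)|^m\ge10$, and $P_a=1$ otherwise. Then $P_a(a)=1$ and $|P_a|\le10e^{-cmh}$ on $K_0$. By Cauchy's formula, the required polynomial is

$$P(z)=\frac1{2\pi i}\int_\Gamma F(a)\frac{1-P_a(z)}{a-z}\,da. \qquad ∎$$

We next show that positivity of the real part limits the growth of $q$. Write $M(R)=\max_{|z|\le R}|q(z)|$. The Schwarz lemma for functions with positive real part gives, for admissible $q$,

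$$|q'(z)/q(z)|\le2/\operatorname{dist}(z,\partial K_\delta)\qquad(z\in\operatorname{int}K_\delta). \tag{3}$$

We also use the two-constants theorem in a circular sector of fixed radius and angle $\vartheta$, with vertex $w=0$. If a holomorphic function $G$ is bounded by $C$ on the sides and by $C^m$ on the arc, then

$$\log|G(w)|\le C'+C'm|w|^{\pi/\vartheta}. \tag{4}$$

Indeed, mapping onto a half-disc shows that the arc has harmonic measure $O(|w|^{\pi/\vartheta})$.

**Lemma 2.3.** *There is an integer $N$, depending only on $K$, such that every admissible $q$ satisfies*

$$M(R)\le C(R/\rho)^N\exp(CmR^{\pi/\theta})\,M(\rho)\qquad(2\delta\le\rho\le R\le1/4).$$

*Proof*

Fix a small $\lambda>0$ and put $c_1=\lambda\min_j\sin(\theta_j/2)$. We claim that

$$|q(z)|\le C(1+|z|/\rho)^NM(\rho) \tag{5}$$

if $|z|\le\rho$, and also if $z\in K$, $\rho\le|z|\le3/4$ and $\operatorname{dist}(z,\partial K)\ge c_1\rho$. The first case is clear. In the second, integrate (3) along the bisector of the sector containing $z$ from radius $\rho$ to radius $|z|$, and then along the circle to $z$. Each integral is at most $C+C\log(|z|/\rho)$, which proves (5).

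In particular, (5) holds on a fixed disc inside $K$. Since $\deg q\le m$, it follows that $|q|\le C^m\rho^{-N}M(\rho)$ on the unit disc.

Move gap $j$ backwards along its bisector by $\lambda\rho$, and cut it off at distance $1/2$ from its new vertex. Denote the resulting sector by $D_j$. Choose a rigid coordinate $w$ in which it is $|w|<1/2$, $|\arg w|<\theta_j/2$. For small $\lambda$, (5) applies on its sides. Moreover, $|1+(w/\rho)^{1/2}|^2$ lies between $1+|w|/\rho$ and twice that number. Hence (4) applies to

$$G=\frac{q}{M(\rho)\,\bigl(1+(w/\rho)^{1/2}\bigr)^{2N}}.$$

This gives the required bound at the points of $|z|=R$ in $D_j$, where $|w|\le2R$. The points of this circle outside all the $D_j$ lie in $K$ at distance at least $c_1\rho$ from the gaps, so they satisfy (5). ∎

## 3. THE RESTART LENGTH

We call an integer $s\ge1$ *semi-definite* for $K$ if $\sigma\cos s\phi\ge0$ on $E$ for a fixed sign $\sigma=\pm1$. We call it *definite* if the inequality is strict throughout $E$. Only finitely many integers need to be tested, since $s$ times the length of an arc of $E$ cannot exceed $\pi$.

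The following proposition shows that an admissible polynomial of low degree is close to a semi-definite monomial on some circle.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. If $m\le c_0\kappa^{\pi/\theta}$ and $q$ is admissible, there are a semi-definite $j\le m$, a real $b\neq0$ and a radius $\rho_0\in[\delta,m^{-\theta/\pi}]$ such that*

$$|q(z)/(bz^j)-1|<\varepsilon\qquad(|z|=\rho_0). \tag{6}$$

*Proof*

Otherwise there is a sequence of counterexamples with $m\delta^{\pi/\theta}\to0$. Put $\rho=(\delta m^{-\theta/\pi})^{1/2}$. Then $\delta/\rho\to0$ and $m\rho^{\pi/\theta}\to0$.

By Lemma 2.3, the functions $q(\rho z)/M(\rho)$ are uniformly bounded on $|z|\le2$. A subsequence converges locally uniformly in $|z|<2$ to a function $Q$. It satisfies $Q(0)=0$, $\max_{|z|\le1}|Q|=1$, and $\operatorname{Re}Q\ge0$ at the points of $K$ in its domain.

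Let $b'z^j$ be the first non-zero Taylor term of $Q$. Its coefficient is real. Letting $z\to0$ along rays of $K$ shows that $j$ is semi-definite. On a small fixed circle, $|Q/(b'z^j)-1|<\varepsilon/2$. Hence (6) holds for the late members of the subsequence, with $\rho_0$ a fixed multiple of $\rho$. Rouché's theorem gives $j\le m$, and we have a contradiction. ∎

Let $m_*(\kappa)$ be the least $m$ with $\psi_m(\kappa)<1$. For $m\ge m_*(\kappa)$, Odir($m$) converges for every system in the class. For $m<m_*(\kappa)$, Lemma 2.1 provides a system on which it makes no progress at all.

**Theorem 3.1.** (a) *If $s$ is the least semi-definite integer for $K$, then $m_*(\kappa)\le2s$ for all $\kappa$, and $m_*(\kappa)\ge s$ for large $\kappa$. If $s$ is definite, then $m_*(\kappa)=s$ for large $\kappa$.*

(b) *If no integer is semi-definite for $K$, then*

$$c\,\kappa^{\pi/\theta}\le m_*(\kappa)\le C\,\kappa^{\pi/\theta}\qquad(\kappa\ge1).$$

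*Proof*

Both lower bounds follow from Proposition 1.

In (a), write $\sigma z^s=x+iy$, so that $0\le x\le1$ on $K_\delta$. Then

$$\operatorname{Re}(\sigma z^s-z^{2s}/2)\ge(x+y^2)/2>0.$$

If $s$ is definite, $\sigma z^s$ is itself admissible.

The upper bound in (b) follows from Reference [10, Theorem 1.3]. For $\kappa\ge600$, that theorem gives a polynomial of degree $O(\theta^{-2}\kappa^{\pi/\theta})$ with $p(0)=1$ and $|p|\le1/2$ on the annulus $\delta\le|z|\le1$ minus a sector of angle $\theta$. Smaller $\kappa$ are covered by monotonicity. ∎

## 4. RESIDUAL ERROR BOUNDS FOR NORMAL MATRICES

In this section $s$ is definite for $K$. On $E$ put $a(\phi)=\operatorname{Arg}(\sigma e^{is\phi})$, and let $\omega=\max_E|a|<\pi/2$. An arc $[\phi,\phi']$ of length $\Delta>0$ with both ends in $E$ satisfies

$$s\Delta=2\pi n(\Delta)+a(\phi')-a(\phi), \tag{7}$$

where $n(\Delta)$ is the integer nearest to $s\Delta/(2\pi)$.

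For $0<t<\theta$, fill in all gaps of $E$ of angle at most $t$. We call the resulting arcs *clusters*, and write $I_t(\phi)$ for the cluster containing $\phi$. For a cluster $I$ define

$$\beta(I)=\max\Big\{0,\ \max_\Delta\frac{(2n(\Delta)-1)\pi}{\Delta}\Big\},$$

where $\Delta$ runs over the lengths of the subarcs of $I$ with both ends in $E$. By (7), $\beta(I)<s$. Also, $\beta$ is non-decreasing under inclusion and vanishes on a single arc of $E$. The exponent in our main result is

$$\gamma=\frac1\pi\min_{\phi\in E}\int_0^\theta\bigl(s-\beta(I_t(\phi))\bigr)\,dt. \tag{8}$$

The integrand is a step function. By (7), $n$ is additive over adjacent arcs and vanishes on gaps of angle less than $(2\pi-2\omega)/s$. The widest gap has at least this angle, so $\gamma\ge2-2\omega/\pi>1$.

**Theorem 4.1.** *Let $s$ be definite for $K$, and let $\varepsilon>0$.*

(a) *For $s\le m\le\kappa^{\pi/\theta}$,*

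$$\psi_m(\kappa)\le1-c\,m^{\gamma-\varepsilon}\kappa^{-s}. \tag{9}$$

(b) *Assume also that no $j<s$ is semi-definite. There is $c_0>0$, depending only on $K$, such that for $s\le m\le c_0\kappa^{\pi/\theta}$,*

$$\psi_m(\kappa)\ge1-C\,m^{\gamma+\varepsilon}\kappa^{-s}. \tag{10}$$

*Proof of* (a)

Suppose that $\deg q\le m$, $q(0)=0$ and $|\operatorname{Arg}q|\le\omega'<\pi/2$ on $K_\delta$. The polynomial $p=1-q\cos\omega'/\max_{K_\delta}|q|$ then gives

$$\psi_m^2\le1-\cos^2\omega'\,\frac{\min_{K_\delta}|q|}{\max_{K_\delta}|q|}. \tag{11}$$

For bounded $m$ it suffices to take $q=\sigma z^s$. For large $m$ we construct a polynomial that starts like $\sigma z^s$ but grows more slowly. We assume $\varepsilon<1$, and $o(1)$ refers to $m\to\infty$, uniformly in $z$ and $\kappa$.

*Step 1: choice of phases.* Let $\theta=t_1>\dots>t_L$ be the distinct gap angles, and put $t_{L+1}=0$. The clusters for $t_{l+1}<t<t_l$ are said to have level $l$. Clusters of different levels are counted separately. For $I$ of level $l$ put

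$$\mu_I=(1-\varepsilon/l)(s-\beta(I)).$$

For $\phi<\phi'$ in $I\cap E$, the number

$$a(\phi')-a(\phi)-\mu_I\Delta=(s-\mu_I)\Delta-2\pi n(\Delta)$$

is less than $\pi$ because $\mu_I>0$. It exceeds $-\pi$ because $s-\mu_I>\beta(I)$. Thus $a(\phi)-\mu_I\phi$ has oscillation less than $\pi$ on the compact set $I\cap E$. Hence there is an affine function $v_I(\phi)$ of slope $\mu_I$ with

$$|a-v_I|\le\pi/2-c\quad\text{on }I\cap E. \tag{12}$$

Let $I^+$ be the cluster of level $l-1$ containing $I$. For $l=1$ put $\mu_{I^+}=0$ and $v_{I^+}=0$, which also satisfies (12). In all cases $\mu_{I^+}<\mu_I<s$.

By (12), the affine function $v_I-v_{I^+}$ has modulus less than $\pi$ at both ends of $I$. For small $\eta$, its modulus is therefore at most $\pi-c$ on the whole $\eta$-neighbourhood of $I$, including the filled gaps. Let $\Sigma_I$ be the open sector over this neighbourhood.

*Step 2: a model function.* Put $R_l=m^{-(1-\varepsilon)t_l/\pi}$. For $z=|z|e^{i\phi}\in\Sigma_I$ define

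$$y_I(z)=(|z|/R_l)^{\mu_I-\mu_{I^+}}e^{i(v_I-v_{I^+})(\phi)}.$$

This is a constant multiple of a branch of a power of $z$. By Step 1, $|1+y_I|$ is comparable to $\max(1,|y_I|)$, and $\operatorname{Log}(1+y_I)$ is holomorphic in $\Sigma_I$.

For $z\in K\setminus\{0\}$, let $I_1\supset\dots\supset I_L$ be the clusters containing $\phi$. We abbreviate the subscript $I_l$ to $l$, put $\mu_0=v_0=0$, and define

$$\Phi(z)=\sigma z^s\prod_{l=1}^L(1+y_l(z))^{-1}.$$

Choose $l$ so that $\log R_l$ is nearest to $\log|z|$. Since $R_{j+1}/R_j\to\infty$, we have $1/y_j=o(1)$ for $j<l$ and $y_j=o(1)$ for $j>l$. Also, $\operatorname{Arg}(1+y_l)=\lambda(v_l-v_{l-1})$ for some $\lambda\in[0,1]$. Hence

$$\arg\Phi=(1-\lambda)(a-v_{l-1})+\lambda(a-v_l)+o(1),$$

and (12) gives $|\operatorname{Arg}\Phi|\le\pi/2-c$.

The modulus of $\Phi$ is comparable to

$$|z|^s\prod_l\max(1,|z|/R_l)^{-(\mu_l-\mu_{l-1})},$$

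which increases with $|z|$. This expression equals $\delta^s$ at $|z|=\delta$, because $\delta\le R_1$. To estimate it at $|z|=1$, note that

$$\sum_lt_l(\mu_l-\mu_{l-1})=\sum_l\mu_l(t_l-t_{l+1})\ge(1-\varepsilon)\pi\gamma.$$

Consequently,

$$c\,\delta^s\le|\Phi|\le C\,m^{-(1-\varepsilon)^2\gamma}\quad\text{on }K_\delta. \tag{13}$$

*Step 3: passage to a polynomial.* Put $h=m^{-1+\varepsilon/2}$ and $\rho_l=h^{t_l/\pi}$, so that $\rho_l/R_l\to0$. Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For $I$ of level $l$, set

$$g_I=\chi(|z|/\rho_l)\operatorname{Log}(1+y_I)\quad\text{in }\Sigma_I,$$

and $g_I=0$ elsewhere. The gaps adjacent to $I$ have angles at least $t_l$. Hence the sides of $\Sigma_I$ meet $\Omega(h)$ only where $|z|<\rho_l$, and $g_I$ is smooth in $\Omega(h)$.

We have $y_I=o(1)$ for $|z|\le2\rho_l$. Thus $\bar\partial g_I$ is $o(1/\rho_l)$ in $\Omega(h)$ and vanishes for $|z|>2\rho_l$. Its Cauchy transform

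$$w_I(z)=\frac1\pi\int_{\Omega(h)}\frac{\bar\partial g_I(\zeta)}{z-\zeta}\,d\mathrm{Area}(\zeta)$$

is therefore $o(1)$, and $g_I-w_I$ is holomorphic in $\Omega(h)$.

The function $F=\exp(-\sum_I(g_I-w_I))$ satisfies $m^{-C}\le|F|\le m^C$ in $\Omega(h)$, and $\sigma z^sF=(1+o(1))\Phi$ on $K_\delta$. Lemma 2.2 gives a polynomial $P$ of degree at most $m-s$ with $|F-P|\le m^C\exp(-cm^{\varepsilon/2})$ on $K_0$. Hence $q=\sigma z^sP$ equals $(1+o(1))\Phi$ on $K_\delta$. Now (11) and (13) give (9), after renaming $\varepsilon$. ∎

*Proof of* (b)

Let $p$ be a real optimal polynomial and put $q=1-p$. On $K_\delta$ we have $\operatorname{Re}q\ge1-\psi_m>0$ and $|q|\le2$. Let $\phi_0$ be the midpoint of an arc of $E$ on which the minimum in (8) is attained. Put

$$\rho=\tfrac18m^{-\theta/\pi},\qquad\beta_*=\frac1\pi\int_0^\theta\beta(I_t(\phi_0))\,dt=\frac{s\theta}\pi-\gamma.$$

By Theorem 3.1 there is $\kappa_1\ge1$ with $m_*(\kappa_1)=s$. Choose $c_0$ so small that $\kappa_1\delta\le\rho/2$ and that Proposition 1 applies with a tolerance $\varepsilon_0$ satisfying $2\arcsin\varepsilon_0<\pi-2\omega$.

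*Step 1: reduction to a bound on $M(\rho)$.* By the choice of $\kappa_1$ and scaling, the Taylor polynomial of $q$ of degree $s-1$ has non-positive real part at some $z\in K$ with $\delta\le|z|\le\kappa_1\delta$. Cauchy's estimate for the remaining terms gives

$$1-\psi_m\le CM(\rho)(\delta/\rho)^s.$$

It suffices to prove

$$M(\rho)\le Cm^{-\beta_*+\varepsilon}. \tag{14}$$

By Lemma 2.3, the functions $q(\rho z)/M(\rho)$ are uniformly bounded in $|z|<2$. Every limit is non-constant and has non-negative real part near $e^{i\phi_0}$. By the open mapping theorem, it does not vanish at that point. Compactness now gives

$$M(\rho)\le C|q(\rho e^{i\phi_0})|\le2C. \tag{15}$$

If (14) fails, there is therefore a sequence of pairs $(m,\kappa)$ with $m\to\infty$ and $M(\rho)\ge m^{-\beta_*+\varepsilon}$. Define

$$u_m(t)=\frac{\log|q(m^{-t/\pi}e^{i\phi_0})|}{\log m}\qquad(0<t\le\theta).$$

By (3), these functions are eventually uniformly Lipschitz on compact subsets of $(0,\theta]$. By (3) and (15), $u_m(\theta)\ge-\beta_*+\varepsilon-o(1)$. A subsequence thus converges locally uniformly to a continuous function $u$ with

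$$u\le0,\qquad u(\theta)\ge-\beta_*+\varepsilon. \tag{16}$$

*Step 2: winding forces growth.* Let $[\phi,\phi']$ be an arc of length $\Delta$ with ends in $E$, and put $n=n(\Delta)$. Let $V(R)$ be the increment of $\arg q$ along this arc at radius $R$, defined when $q$ has no zero there. Write

$$V(R)=2\pi n'(R)+\operatorname{Arg}q(Re^{i\phi'})-\operatorname{Arg}q(Re^{i\phi}),$$

with $n'(R)$ an integer. For $\delta\le R\le1$, both principal arguments lie in $(-\pi/2,\pi/2)$.

In Proposition 1 we must have $j\ge s$. Hence

$$V(\rho_0)\ge s\Delta-2\arcsin\varepsilon_0>(2n-1)\pi,$$

and so $n'(\rho_0)\ge n$. For $\rho_0\le R\le1$, the argument principle shows that $n'(R)-n'(\rho_0)$ counts the zeros in the intervening annular sector. Thus $V(R)>(2n-1)\pi$.

The mean

$$J(R)=\frac1\Delta\int_\phi^{\phi'}\log|q(Re^{i\xi})|\,d\xi$$

is continuous. By the Cauchy–Riemann equations, except at finitely many radii,

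$$RJ'(R)=V(R)/\Delta\ge(2n-1)\pi/\Delta\qquad(\rho_0\le R\le1). \tag{17}$$

*Step 3: the limit is constant across a cluster.* Fix $t\in(0,\theta)$ different from all gap angles, and put $I=I_t(\phi_0)$. On the strip $\mathbb R\times\operatorname{int}I$ consider the subharmonic functions

$$U_m(\tau,\xi)=\frac{\log|q(m^{-t/\pi}e^{\tau+i\xi})|}{\log m}.$$

By (15), $|q|\le C$ on $K_0$, and hence $|q|\le C^m$ on the unit disc. A gap inside $I$ has angle $\vartheta<t$. In this gap, (4) bounds the numerator by $C+Cm^{1-t/\vartheta}e^{\pi\tau/\vartheta}$. Therefore $U_m\le o(1)$ on compact subsets of the strip. By (3), the gradients tend to zero locally uniformly in each open substrip lying over an arc of $E$.

A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [15, Theorem 4.1.9]. The first alternative is excluded because $U_m(0,\phi_0)\to u(t)$. Any limit $U$ is non-positive and constant on each of those substrips. It equals $u(t)$ on the substrip containing $\phi_0$.

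By the three-lines theorem, $\sup_\tau U(\tau,\xi)$ is convex in $\xi$. It has slope zero near both ends of $I$, so it is constant. Thus $U$ attains its supremum in the interior, and $U\equiv u(t)$. It follows that $U_m\to u(t)$ in $L^1_{\rm loc}$. For any subarc of $I$ as in Step 2, we obtain

$$\frac1{\log m}\int_0^1J(m^{-t/\pi}e^\tau)\,d\tau\longrightarrow u(t). \tag{18}$$

*Step 4: conclusion.* Let $t_{l+1}<t'<t''<t_l$, and let $I$ be the cluster of level $l$ containing $\phi_0$. If $\beta(I)>0$, apply (17) and (18) to a subarc attaining $\beta(I)$. This gives

$$u(t')-u(t'')\ge\beta(I)(t''-t')/\pi.$$

The set where $\beta(I_t(\phi_0))>0$ is an interval $[t_*,\theta)$ with $t_*>0$. If it is empty, put $t_*=\theta$. Adding the inequalities and using continuity, we find $u(t_*)-u(\theta)\ge\beta_*$. This contradicts (16), and (14) follows. ∎

*Remark 1*

If all gaps are equal, then $\gamma=s\theta/\pi$. In particular, $\gamma=2-2\omega/\pi$ for the cone $|\operatorname{Arg}(\sigma z^s)|\le\omega$. For $s=2$ and $s=8$, these cones exhaust the regions of definiteness used in Reference [1].

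For an example with unequal gaps, take three sectors centred at $0^\circ$ and $\pm135^\circ$.

- With half-angle $5^\circ$, the least semi-definite integer is $s=3$, and it is definite. The gaps are $125^\circ,125^\circ,80^\circ$, and the cluster containing the smallest gap has $\beta=9/4$. Hence $\gamma=(3\cdot80+\frac34\cdot45)/180=73/48$.
- With half-angle $15^\circ$, Odir(6) still converges for every $\kappa$.
- With half-angle $20^\circ$, no integer is semi-definite, and the necessary restart length has order $\kappa^{36/19}$.

## 5. RESIDUAL ERROR BOUNDS FOR GENERAL MATRICES

We now drop normality. Assume that the symmetric part of $B=\sigma A^s$ has least eigenvalue $d>0$. The eigenvalues of $A$ lie in the $s$ open sectors where $\operatorname{Re}\sigma z^s>0$. Let $K$ be the union of the closures of those sectors which contain an eigenvalue.

The narrowest gap of $K$ has angle $(2\nu-1)\pi/s$ for an integer $\nu$ with $1\le\nu\le s$. In other words, at least $\nu-1$ empty sectors separate consecutive occupied ones. Bounds expressed through $A^s$ alone cannot use this information.

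**Theorem 5.1.** *Under these assumptions, for $m\ge2s$,*

$$\|r_m\|\le\left(1-c\min\left\{1,\ \Big(\frac m{\log m}\Big)^{2\nu-1}\frac d{\|A\|^s}\right\}\right)\|r_0\|, \tag{19}$$

*where $c>0$ depends only on $s$. For every $\nu\ge1$ and $s=2\nu(2\nu+1)$, the statement becomes false if the exponent $2\nu-1$ is increased.*

*Proof*

Scale so that $\|A\|=1$. There are finitely many possible cones for each $s$, so the constants in the upper bound depend only on $s$.

*Step 1: a resolvent bound.* If $|z|\le2$ and $\operatorname{Re}\sigma z^s<0$, the identity

$$(z-A)^{-1}=(z^s-A^s)^{-1}\sum_{j=0}^{s-1}z^{s-1-j}A^j$$

gives $\|(z-A)^{-1}\|\le C/|\operatorname{Re}z^s|$. This is at most $C\operatorname{dist}(z,K)^{-s}$ at the points of a gap within angle $\pi/(2s)$ of $K$.

On the remaining middle sector of the gap, cut at $|z|=2$, the function $z^s(z-A)^{-1}$ is holomorphic. Its norm is at most $C$ on the boundary, and hence also inside. Finally, $\|(z-A)^{-1}\|\le(|z|-1)^{-1}$ for $|z|>1$. Together these estimates give

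$$\|(z-A)^{-1}\|\le C\operatorname{dist}(z,K_0)^{-s}\qquad(|z|\le2,\ z\notin K_0).$$

The set $K_0$ is a union of segments of length one. By Bernstein's ellipse estimate, a polynomial $H$ of degree at most $m$ is bounded by $C\max_{K_0}|H|$ within distance $m^{-2}$ of $K_0$. Cauchy's integral over the boundary of this neighbourhood yields

$$\|H(A)\|\le Cm^{2s}\max_{K_0}|H|. \tag{20}$$

*Step 2: choice of the polynomial.* For $\tau>0$ and $\deg P\le m-2s$, put

$$b=\tau\sigma z^s,\qquad q=b-b^2P,\qquad H=(1+b)-(1+b)^2P.$$

With $T=\tau B(1+\tau B)^{-1}$, we have

$$q(A)=T+TH(A)T. \tag{21}$$

We claim that $\|H(A)\|\le1/2$ can be achieved with $\tau\ge c(m/\log m)^{2\nu-1}$. For bounded $m$, take $\tau=1/4$ and $P=1$.

For large $m$, put $\eta=\pi/(4s)$, $h=\Lambda(\log m)/m$ and $\tau=\frac12h^{-(2\nu-1)}$. At each point of $\Omega(h)$, either $|b|\le1/2$ or $|\operatorname{Arg}b|\le3\pi/4$. Thus $F=1/(1+b)$ is holomorphic there, with $|F|\le2$. Choose $P$ by Lemma 2.2. Since $H=(1+b)^2(F-P)$, inequality (20) gives $\|H(A)\|\le Cm^{6s+2-c\Lambda}$. A large fixed $\Lambda$ proves the claim.

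*Step 3: the decrease.* For a complex vector $v$, put $y=(1+\tau B)^{-1}v$ and $e=\operatorname{Re}(Tv,v)$. Then $v=y+Tv$, and

$$e\ge\tau d\|y\|^2+\|Tv\|^2\ge\tfrac12\min(1,\tau d)\|v\|^2.$$

In particular, $\|Tv\|^2\le e$ and $\|T\|\le1$. The same argument for $B^*$ gives $\|T^*v\|^2\le e$. By (21),

$$\operatorname{Re}(q(A)v,v)\ge e/2,\qquad\|q(A)v\|^2\le9e/4.$$

Therefore $\|(1-\frac29q(A))v\|^2\le\|v\|^2-e/9$. Since $A$ is real, taking real parts of the coefficients of $1-\frac29q$ does not increase its matrix norm. This proves (19).

*Step 4: sharpness.* Let $s=2\nu(2\nu+1)$. Place $4\nu$ points on the circle, symmetrically about the real axis, with $2\nu$ consecutive spacings $2\pi\nu/s$ centred at $\phi=0$ and $2\nu$ spacings $2\pi(\nu+1)/s$. Take the cone of sectors of half-angle $\omega/s$ about these points, where $0<\omega<\pi/2$. Then $s$ is definite.

Suppose that $j$ is semi-definite. With the appropriate sign, the values $\operatorname{Arg}(\pm e^{ij\phi})$ at the centres lie in $(-\pi/2,\pi/2)$. Their increments over the short spacings lie in $(-\pi,\pi)$ and are congruent modulo $2\pi$. They therefore equal one number $\alpha$, and $2\nu|\alpha|<\pi$. Likewise, the increments over the long spacings equal one number $\alpha'$. All the increments sum to zero, so $\alpha'=-\alpha$.

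Now $(2\nu+1)\alpha=(\nu+1)\alpha-\nu\alpha'$ is a multiple of $2\pi$, which forces $\alpha=0$. Hence $2\pi j/s\equiv\alpha'-\alpha=0$ modulo $2\pi$, and $j\ge s$. So Theorem 4.1(b) applies.

The gap angles are $\theta'=(2\pi\nu-2\omega)/s$ and $\theta'+2\pi/s$. Taking $\phi=0$ in (8) gives

$$\gamma\le\frac{s\theta'}\pi+\frac2s\Big(s-\frac{(2\nu-1)\pi}{\theta'}\Big)\longrightarrow2\nu-1\qquad(\omega\to\pi/2).$$

To the extremal system of Lemma 2.1 add eigenvalues of modulus one in every sector of this cone, with zero residual components. The resulting matrix has the prescribed $\nu$, and $d/\|A\|^s\ge\kappa^{-s}\cos\omega$. Given an exponent larger than $2\nu-1$, fix $\omega$ and $\varepsilon$ so that $\gamma+\varepsilon$ is smaller than that exponent. Letting first $\kappa$ and then $m$ tend to infinity, we see that (10) contradicts the strengthened form of (19). ∎

*Remark 2*

No eigenvector condition number enters (19), and $A$ need not be diagonalizable. However, (19) contains $\|A\|^s$ where (2) contains $\|A^s\|$. When these differ greatly, the earlier bounds may be smaller.

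## 6. THE COdir$(m,k)$ METHOD

An outer iteration of COdir($m,k$) [1] orthogonalizes $Ar,\dots,A^mr$ against the span of $k$ vectors retained from earlier blocks. It then subtracts from the residual $r$ its projection onto the resulting space. We assume that dependent vectors are discarded.

**Corollary 6.1.** *For every $k$, the least $m$ for which COdir($m,k$) converges for all real normal systems with spectrum in $K$ and condition number at most $\kappa$ is $m_*(\kappa)$. Under their respective assumptions, the upper bounds* (9) *and* (19) *hold for each outer iteration.*

*Proof*

By induction, the new residual $r'$ is orthogonal to the retained vectors, to $Ar,\dots,A^mr$ and to $r-r'$ (compare Reference [1, Theorem 4.1]). If $p$ is real, $\deg p\le m$ and $p(0)=1$, then

$$\|r'\|^2=(r',p(A)r)\le\|r'\|\,\|p(A)r\|.$$

Thus an outer iteration reduces the residual at least as much as an Odir($m$) cycle started from $r$.

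If $m<m_*(\kappa)$, Lemma 2.1 gives a system with $r_0$ orthogonal to $Ar_0,\dots,A^mr_0$. Every outer iteration then generates this same block, and the residual never changes. ∎

## 7. SUMMARY

For real normal matrices with eigenvalues in a finite union of sectors of positive angle, we have found the order of the restart length that Odir($m$) and COdir($m,k$) require. When the least semi-definite power is definite and $s\le m\le c_0\kappa^{\pi/\theta}$, we have also found the exact exponents of $m$ and $\kappa$ in the worst-case rate of Odir($m$). For arbitrary real matrices with a definite power and $m\ge2s$, we have shown how empty sectors improve the residual bound.

We have not determined the sharp rate when the least semi-definite power fails to be definite. This can occur only if a side of the cone has an argument that is a rational multiple of $\pi$.
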